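# Sharp limits on delayed resilient tracking for undamped oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an actuator produces uncontrolled inputs that the controller observes with a delay, Bouvier, Panag, Woollands and Ornik cancel each input after a *minimal correction time* $T_c$. For undamped dynamics, their error bound is proportional to $T_c$. We determine how far it can be improved for oscillators of even order $n\ge4$ under bounded measurable faults, uniformly over compact sets of distinct nonzero frequencies. If the lost and remaining actuators act in different directions, linear growth can be unavoidable. If they have the same direction and strength, a nonlinear controller achieves error $O(T_c^{(n-2)/(n-1)})$. Equally spaced frequencies show that this exponent is optimal for every such $n$, and that linear time-invariant controllers need exponent $1$. For equally spaced frequencies with a badly approximable offset, $T_c$ is infinite. We prove that a small authority margin $\varepsilon$ then yields an optimal error of order $\varepsilon^{-(n-2)/(2n-1)}$. For two modes, the exponents are $2/3$ and $2/7$.

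## Notation

We identify $\mathbb C^d$ with Euclidean $\mathbb R^n$, $n=2d$, and write $\langle\xi,x\rangle:=\operatorname{Re}\sum_j\xi_jx_j$. A dot denotes the Euclidean inner product, and $\mathbb B(R)$ is the closed ball of radius $R$ centered at $0$. Minkowski sums and differences are written $\oplus$ and $\ominus$. A function is *sublinear* if it is convex and positively homogeneous. The finite sublinear functions are exactly the support functions $\xi\mapsto\max_{x\in\mathcal K}\langle\xi,x\rangle$ of nonempty compact convex sets $\mathcal K$. Sums and inclusions of such sets correspond to sums and inequalities of their support functions [7]. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 1 Introduction

A common protection against actuator faults is to install a second copy of the actuator. Suppose that the first copy escapes control and keeps producing arbitrary inputs over its full range. A controller that measures these inputs instantly can cancel them with the second copy. With a delay this is impossible, and an undamped vibration mode retains the effect of every uncanceled input.

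Without delay, Hájek's duality [2] reduces resilience to a controllability question [3]. Bouvier, Panag, Woollands and Ornik [1] extended this approach to delayed controllers. They wait for a time $T_c$, until the free motion has carried the effect of the fault into a direction where it can be canceled. Their Theorems 2 and 3 bound the error accumulated in the meantime. With several modes, $T_c$ can be very large or infinite, however short the delay. Their Theorem 4 avoids this wait for a particular spacecraft, but requires a Lipschitz fault and enough spare authority. No lower bound on the tracking error is given in [1].

Games with delayed information are a classical subject, see for instance [4]. The work closest to our method is that of Liu, Yang and Ozay [5], who reduce robust invariance under input delay to a delay-free invariance problem. Their reduction supports computation for a given system, but does not estimate how large an invariant set must be. Stoorvogel [6] showed that nonlinear feedback can outperform linear feedback in peak disturbance rejection. Diophantine properties are also known to govern decay rates in some infinite-dimensional systems [8]. We know of no earlier determination of the growth rates studied here.

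This paper makes three contributions for a duplicated actuator driving $n/2\ge2$ undamped modes. First, we replace the error of order $T_c$ by $O(T_c^{(n-2)/(n-1)})$ without using more authority. Second, we prove a matching lower bound against all controllers for equally spaced frequencies, and show that linear time-invariant controllers cannot attain it. Third, for equally spaced frequencies with almost any offset, where $T_c=\infty$, we find the exponent at which the optimal error diverges as the spare authority vanishes. The main tool is a decomposition of short-time reachable sets that does not depend on the arithmetic of the frequencies.

Section 2 states the problem and Section 3 translates it into convex geometry. Section 4 proves the decomposition. Sections 5 and 6 treat finite and infinite correction times.

## 2 Motivation and background

We use the linear model of [1, Section 4] with one lost actuator and one controlled actuator. After subtracting the reference trajectory and its input, the tracking error follows
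$$\dot x=Ax+b_uu+b_ww,\qquad x(0)=0,\qquad |w|\le1,\qquad |u|\le1+\varepsilon. \tag{1}$$
Here $w$ is the undesirable input and $\varepsilon\in[0,1]$ is the *authority margin*. The state lies in $\mathbb C^d$ with $d\ge2$, and
$$A=\operatorname{diag}(i\omega_1,\dots,i\omega_d),\qquad 0<\omega_1<\dots<\omega_d.$$

**Definition 1.** A *controller with delay* $\tau>0$ maps each measurable $w$ allowed in (1) to a measurable $u$ allowed in (1), so that for every $t$ the restriction of $u$ to $[0,t]$ is determined by that of $w$ to $[0,t-\tau]$. It has *precision* $\rho$ if there is $t_0$ such that $\|x(t)\|\le\rho$ for all $t\ge t_0$ and all $w$.

This definition includes nonlinear and time-varying state feedback with unlimited memory. Our upper bounds all hold with $t_0=0$.

The minimal correction time of [1] is the first $t\ge\tau$ at which the segment $e^{At}b_w[-1,1]$ fits in a translate of $b_u[-1-\varepsilon,1+\varepsilon]$. Since $e^{At}$ is an isometry, the precision obtained in [1] is $\|b_w\|T_c$. For general input directions, this order cannot be improved.

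**Proposition 1.** *Let $k$ be a positive multiple of $100$. Take $\omega=(1,\,2+\frac1{4k})$, $b_w=(1,1)$, $b_u=(1,i)$, $\varepsilon=0$ and $\tau\le2\pi k$. Then $T_c=2\pi k$, and every achievable precision satisfies $\rho\ge5\cdot10^{-5}\,T_c$.*

*Proof.* Correction at time $t$ requires $e^{At}b_w=\pm b_u$. This forces $t\in\pi\mathbb Z$ and $e^{it/(4k)}=\pm i$, so $t\ge2\pi k$. The time $2\pi k$ does satisfy the requirement.

Let $\xi=(1,1)$ and $T=2\pi j$ with $j=k/100$. Choose $w(t_0+T-s)=\operatorname{sign}\langle\xi,e^{As}b_w\rangle$ for $s\in[0,T]$. Then
$$2\sqrt2\,\rho\ge\langle\xi,x(t_0+T)-e^{AT}x(t_0)\rangle\ge\int_0^T\big(|\cos s+\cos\omega_2s|-|\cos s-\sin\omega_2s|\big)\,ds.$$
Replacing $\omega_2$ by $2$ changes the integral by at most $T^2/(4k)$. Over one period, $|\cos s+\cos2s|$ has integral $3\sqrt3$ and $|\cos s-\sin2s|$ has integral $5$. Hence $2\sqrt2\,\rho\ge(3\sqrt3-5)j-\pi^2j^2/k$, which gives the claim. ∎

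In this example the fault overpowers the controller over a long interval. A duplicated actuator rules out that obstruction, so the delay becomes the only source of error. From now on we take
$$b_u=b_w=b:=(1,\dots,1).$$
Every controllable single-input pair with the spectrum $\{\pm i\omega_j\}$ has this form in suitable coordinates. Then $T_c$ is the first $t\ge\tau$ with $e^{At}=\pm I$, and the controller of [1] is $u(t)=\mp w(t-T_c)$. Let $\rho^*$ be the infimum of the achievable precisions.

**Problem 1.** *How fast must $\rho^*$ grow with $T_c$? When $T_c=\infty$, how fast must it grow as $\varepsilon\to0$?*

We fix a compact set $\Omega\subset\{0<\omega_1<\dots<\omega_d\}$ and a number $\tau_0$, and assume $\omega\in\Omega$ and $0<\tau\le\tau_0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\Omega$ and $\tau_0$. They may change from line to line. Outside Section 4.1, we set $m:=n-1$.

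## 3 Convex certificates for tracking with actuation delay

The set reachable in time $T$ by one actuator is
$$\mathcal Z_T:=\Big\{\int_0^Te^{As}b\,v(s)\,ds:\ |v|\le1\Big\}.$$
It is compact, convex and symmetric, with support function
$$N_T(\xi)=\int_0^T|p_\xi(s)|\,ds,\qquad p_\xi(s):=\operatorname{Re}\sum_j\xi_je^{i\omega_js}.$$
For $\xi\ne0$, the function $p_\xi$ is a nonzero solution of a linear differential equation of order $n$. Its zeros therefore have multiplicity at most $m$. By compactness, $N_T(\xi)\ge c\|\xi\|$ for $T\ge\tau_0$. Note also that $\langle\xi,e^{At}x\rangle=\langle e^{At}\xi,x\rangle$.

The next two lemmas adapt the predictor reduction of [5] to support functions.

**Lemma 1.** *If precision $\rho$ is achievable, there is a function $H\le\rho\|\cdot\|$ such that $H-N_\tau$ is sublinear and*
$$H(e^{At}\xi)\le H(\xi)+\varepsilon N_t(\xi)\qquad\text{for all }\xi\text{ and all }t\ge0. \tag{2}$$

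*Proof.* Let $\mathcal X$ be the set of states attained at times $t'\ge\max(t_0,\tau)$ under all inputs $w$, and let $H(\xi):=\sup_{x\in\mathcal X}\langle\xi,x\rangle$. Changing $w$ on $(t'-\tau,t']$ does not affect $u$ up to time $t'$. Thus $\mathcal X=\mathcal X_0\oplus\mathcal Z_\tau$, where $\mathcal X_0$ collects the states obtained when $w$ vanishes on this last interval. It follows that $H-N_\tau$ is sublinear.

Given $x(t')\in\mathcal X$, continue the input by $w(t'+t-s)=\operatorname{sign}p_\xi(s)$ for $s\in[0,t]$. Whatever the response of the controller,
$$H(\xi)\ge\langle\xi,x(t'+t)\rangle\ge\langle e^{At}\xi,x(t')\rangle+N_t(\xi)-(1+\varepsilon)N_t(\xi).$$
Taking the supremum over $\mathcal X$ proves (2). ∎

**Lemma 2.** *Let $\Delta\ge\tau$. Suppose that $H\le R\|\cdot\|$ is even, that $H-N_{2\Delta}$ is sublinear, and that*
$$H(e^{A\Delta}\xi)\le H(\xi)+\varepsilon N_\Delta(\xi)\qquad\text{for all }\xi. \tag{3}$$
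*Then some controller ensures $\|x(t)\|\le R+3\sqrt d\,\Delta$ for all $t\ge0$.*

*Proof.* Write $U=e^{A\Delta}$ and $\mathcal Z=\mathcal Z_\Delta$. Let $\mathcal S$ be the set with support function $H-N_{2\Delta}$. It is symmetric and convex, so it contains $0$. The function $H$ is the support function of $\mathcal K:=\mathcal S\oplus\mathcal Z\oplus U\mathcal Z$, and (3) means $U\mathcal K\subseteq\mathcal K\oplus\varepsilon\mathcal Z$.

The samples $x_k:=x(k\Delta)$ satisfy $x_{k+1}=Ux_k+a_k-v_k$. Here $a_k\in\mathcal Z$ is the effect of $w$ on $[k\Delta,(k+1)\Delta]$, and the controller can realize any $v_k\in(1+\varepsilon)\mathcal Z$ on this interval. Put $a_{-1}:=0$ and $y_k:=x_k-a_{k-1}$, so that
$$y_{k+1}=Uy_k-v_k+Ua_{k-1}.$$
We choose $v_k$ as a function of $y_k$. Then $y_k$ depends only on $w$ up to time $(k-1)\Delta\le k\Delta-\tau$, and the delay is respected.

We maintain $y_k\in\mathcal S\oplus U\mathcal Z$, which holds for $y_0=0$. This inclusion gives $y_k+\mathcal Z\subseteq\mathcal K$, and hence
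$$Uy_k+U\mathcal Z\subseteq\mathcal S\oplus(1+\varepsilon)\mathcal Z\oplus U\mathcal Z.$$
Canceling $U\mathcal Z$, we find $v_k\in(1+\varepsilon)\mathcal Z$ with $Uy_k-v_k\in\mathcal S$. This choice gives $y_{k+1}\in\mathcal S\oplus U\mathcal Z$.

Thus $x_k\in\mathcal K\subseteq\mathbb B(R)$ for all $k$. Between samples, the norm increases by at most $(2+\varepsilon)\sqrt d\,\Delta$. ∎

For $\varepsilon=0$, we therefore seek a small invariant convex set having a short-time reachable set as a Minkowski summand. The controller of [1] corresponds to $\mathcal Z_{T_c}$, which is a sum of about $T_c$ rotated short-time sets. We will show that a single ball can serve all these copies, apart from a small remainder for each.

## 4 Decomposition of the short-time reachable set

### 4.1 Integrals of absolute values

The curvature of $N_T$ becomes unbounded when zeros of $p_\xi$ merge. The following class separates a bounded amount of curvature from the rest.

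**Definition 2.** A function $f:\mathbb R^N\to\mathbb R$ belongs to $\mathcal D(E,s)$ if there is a convex $s$-Lipschitz function $\varphi$ on $\mathbb R^N$ such that $E\|y\|^2+\varphi(y)-f(y)$ is convex.

The parameters $(E,s)$ add under sums and scale under positive multiples. If $f\in\mathcal D(E,s)$ and $M$ is linear with $\|M\|\le\lambda$, then
$$f\circ M\in\mathcal D(\lambda^2E,\lambda s), \tag{4}$$
because $\lambda^2\|y\|^2-\|My\|^2$ is convex. We also need nonlinear changes of variables, as in Hartman's calculus for differences of convex functions [9].

**Lemma 3.** *Let $D$ be a closed ball, and let $f$ vanish outside a compact subset of its interior.*

*(a) If $f$ is $L$-Lipschitz on $D$ and $f+L\|y\|^2$ is convex on $D$, then $f\in\mathcal D(0,CL)$.*

*(b) Suppose $f=f_1\circ\Theta$ on $D$, where $\Theta$ is $C^2$ near $D$ and $f_1\in\mathcal D(E,s)$ is $L$-Lipschitz. Then $f\in\mathcal D(C(E+s+L),Cs)$.*

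*The constants depend only on $D$ and $\Theta$.*

*Proof.* A convex $\lambda$-Lipschitz function $\psi$ on $D$ has the convex $\lambda$-Lipschitz extension $y\mapsto\min_{y'\in D}(\psi(y')+\lambda\|y-y'\|)$.

For (a), let $\varphi$ be such an extension of $f+L\|y\|^2$. Then $\varphi-f$ is convex on $D$ and equals $\varphi$ near every point outside the interior of $D$. It is locally convex, hence convex.

For (b), suppose $v$ is convex with subgradients bounded by $\lambda$ on $\Theta(D)$. Writing $v$ there as a supremum of affine functions shows that $v\circ\Theta+C\lambda\|y\|^2$ is convex on $D$.

Let $\varphi_1$ be the function that Definition 2 provides for $f_1$. Taking $v=\varphi_1$ shows that $\varphi:=\varphi_1\circ\Theta+Cs\|y\|^2$ is convex on $D$, with Lipschitz constant $O(s)$. Extend it as above. Next take $v=E\|\cdot\|^2+\varphi_1-f_1$, whose subgradients on $\Theta(D)$ are $O(E+s+L)$. On $D$ we have
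$$\varphi-f=v\circ\Theta-E\|\Theta\|^2+Cs\|y\|^2.$$
Hence $\varphi-f+C(E+s+L)\|y\|^2$ is convex on $D$. It is convex everywhere by the argument used for (a). ∎

**Lemma 4.** *Let $m\ge1$, and let $p(t,y)$ be real analytic near a compact set $\Gamma\subset\mathbb R\times\mathbb R^N$. Suppose that every zero of $p$ in $\Gamma$ has multiplicity at most $m$ in $t$. There is a constant $C=C(p,\Gamma,m)$ such that*
$$f(y):=\int|p(t,y)|\,g(t,y)\,dt\quad\text{belongs to}\quad\mathcal D(Cr^{1-m},Cr)$$
*for every $r\in(0,1]$ and every $C^2$ function $g\ge0$ supported in $\Gamma$ with $\|g\|_{C^2}\le1$.*

The proof centers a polynomial, rescales it, and inducts on the multiplicity. This scheme is familiar from the regularity theory of polynomial roots, see [10].

*Proof.* The function $pg$ has bounded $C^2$ norm, and $|p|g=\max(pg,-pg)$. Thus $f$ is $C$-Lipschitz and $f+C\|y\|^2$ is convex. Without any assumption on multiplicities, Lemma 3(a) gives
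$$f\in\mathcal D(0,C). \tag{5}$$

*Step 1: reduction to polynomials.* We claim that it suffices to treat
$$P_a(t):=t^k+\sum_{j=0}^{k-2}a_jt^j,\qquad1\le k\le m,$$
with variables $y=(a,z)$, where $z$ enters only through the weight.

Using a fixed finite partition of unity, we may assume that $g$ is supported in a fixed compact subset of the interior of $I\times D$, for a small interval $I$ and a small ball $D$. If $p$ does not vanish on $I\times D$, then $f$ has bounded $C^2$ norm and lies in $\mathcal D(C,0)$.

Otherwise we may center $I\times D$ at a zero of multiplicity $k\le m$. Near such a zero, the Weierstrass preparation theorem [11] writes $p$ as a nonvanishing analytic function times a monic polynomial of degree $k$ in $t$, with coefficients analytic in $y$. Translating $t$ removes the coefficient of $t^{k-1}$, so
$$p(t,y)=V(t,y)\,P_{a(y)}\big(t-\sigma(y)\big)$$
with $V\ne0$, $a$ and $\sigma$ analytic. Let $\zeta\ge0$ be a smooth compactly supported function equal to $1$ on $a(D)$, and set
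$$f_1(a,z):=\int|P_a(t)|\,\zeta(a)\,(|V|g)\big(t+\sigma(z),z\big)\,dt,$$
extended by zero for $z\notin D$. The weight has bounded $C^2$ norm and support in a fixed compact set. On $D$ we have $f(y)=f_1(a(y),y)$, so Lemma 3(b) transfers the estimate from $f_1$ to $f$.

*Step 2: induction on $m$.* For $m=1$ we have $P_a(t)=t$, and the integral has bounded $C^2$ norm. Now let $m\ge2$ and assume the lemma for $m-1$, for all $N$, $p$ and $\Gamma$. Only $P_a$ of degree $m$ remains to be treated. We may assume that $r$ is a power of $1/2$.

The dilation
$$\delta_R(t,a):=(Rt,\,R^ma_0,\,R^{m-1}a_1,\dots,R^2a_{m-2})$$
multiplies $P_a(t)$ by $R^m$. Let $\chi_0$ be a smooth, compactly supported, nonincreasing function of $\|(t,a)\|$, equal to $1$ near $0$ and on the projection of $\Gamma$. Then $\chi:=\chi_0-\chi_0\circ\delta_2$ is nonnegative and vanishes near $0$. Put $\chi_r:=\chi_0$ and $\chi_R:=\chi$ for $R>r$. Telescoping gives
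$$\chi_0=\sum_{R\in\{r,2r,4r,\dots,1\}}\chi_R\circ\delta_{1/R}.$$
Inserting this identity and rescaling $t$, we obtain
$$f=\sum_RR^{m+1}f_R\circ M_R,\qquad f_R(a,z):=\int|P_a(t)|\,\chi_R(t,a)\,g\big(\delta_R(t,a),z\big)\,dt.$$
Here $M_R(a,z):=((R^{j-m}a_j)_j,z)$ has norm $R^{-m}$. Since $R\le1$, the new weights have uniformly bounded $C^2$ norms.

The roots of $P_a$ sum to zero. A root of multiplicity $m$ can therefore occur only at $(t,a)=0$, which lies outside the fixed compact support of $\chi$. For $R>r$, the induction hypothesis gives
$$f_R\in\mathcal D(Cr_R^{2-m},Cr_R),\qquad\text{where we choose }r_R:=(r/R)^{1+1/m}.$$
For $R=r$ we have $r_R=1$, and the same inclusion follows from (5). By (4), the term of index $R$ belongs to
$$\mathcal D\big(CR^{1-m}r_R^{2-m},\,CRr_R\big)=\mathcal D\big(Cr^{1-m}(r/R)^{2/m},\,Cr(r/R)^{1/m}\big).$$
Summing the two geometric series completes the induction. ∎

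### 4.2 Application to the reachable set

We return to $m=n-1$ and fix $L:=4\tau_0+4\pi$.

**Proposition 2.** *For every $\omega\in\Omega$ and $r\in(0,1]$, there is an even sublinear function $\varphi$ with $0\le\varphi\le Cr\|\cdot\|$ such that*
$$Cr^{1-m}\|\cdot\|+\varphi-N_T\quad\text{is sublinear for all }T\in[0,L]. \tag{6}$$

*Proof.* Apply Lemma 4 to $p_\xi(t)$ with $y=(\xi,\omega)$ and a fixed weight $g_1(t)g_2(\xi)g_3(\omega)$, whose factors are smooth, nonnegative and compactly supported. Take $g_1=1$ on $[0,L]$. Take $g_2=1$ on the unit sphere and $g_2=0$ near the origin. Take $g_3=1$ on $\Omega$, with support among the distinct positive frequencies.

Now fix $\omega\in\Omega$. We obtain a convex $Cr$-Lipschitz function $\varphi_0(\xi)$, normalized by $\varphi_0(0)=0$, such that
$$v_0:=Cr^{1-m}\|\xi\|^2+\varphi_0-g_2\tilde N\ \text{ is convex},\qquad\tilde N(\xi):=\int|p_\xi(t)|g_1(t)\,dt.$$
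The constants are independent of $\omega$.

It remains to make these functions homogeneous. Let $v$ be convex, with $|v(\xi_0)|+\|\eta\|\le M$ for every unit vector $\xi_0$ and every subgradient $\eta$ at $\xi_0$. Then $\beta:=v(\xi_0)+M-\eta\cdot\xi_0$ is nonnegative. For every unit vector $\xi$,
$$v(\xi)+M\ge\eta\cdot\xi+\beta\ge(\eta+\beta\xi_0)\cdot\xi,$$
with equality at $\xi_0$. Hence $\|\xi\|\,(v(\xi/\|\xi\|)+M)$ is a supremum of linear functions and is sublinear.

Apply this construction to $\varphi_0$ with $M=O(r)$, and call the result $\varphi$. Applying it to $v_0$ with $M=O(r^{1-m})$ shows that $Cr^{1-m}\|\cdot\|+\varphi-\tilde N$ is sublinear for a larger $C$. Adding the sublinear function $\tilde N-N_T$ gives (6). Finally, replace $\varphi$ by its even part, which is nonnegative and preserves (6). ∎

In geometric terms, $\mathcal Z_T$ is a summand of $\mathbb B(Cr^{1-m})\oplus\mathcal Y$ for a convex set $\mathcal Y\subseteq\mathbb B(Cr)$. The ball is already invariant, so only $\mathcal Y$ has to be summed along the motion.

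## 5 Optimal precision with a finite correction time

### 5.1 A nonlinear controller

**Theorem 1.** *If $T_c<\infty$, then $\rho^*\le C\,T_c^{(n-2)/(n-1)}$, even for $\varepsilon=0$.*

*Proof.* Let $q:=\max(1,\lfloor T_c/\tau_0\rfloor)$ and $\Delta:=T_c/q\in[\tau,2\tau_0]$. Take $\varphi$ from Proposition 2 with $r=q^{-1/m}$, and define
$$H(\xi):=Cr^{1-m}\|\xi\|+\sum_{j=0}^{q-1}\varphi(e^{jA\Delta}\xi).$$
Since $e^{qA\Delta}=\pm I$ and $\varphi$ is even, $H$ is invariant under $e^{A\Delta}$. By (6), $H-N_{2\Delta}$ is a sum of sublinear functions. Moreover,
$$H(\xi)\le C(r^{1-m}+qr)\|\xi\|\le Cq^{1-1/m}\|\xi\|.$$
Lemma 2 gives $\rho^*\le Cq^{1-1/m}$. Finally, $T_c\ge\pi/\omega_1\ge c$, so $q\le CT_c$. ∎

### 5.2 A lower bound for all controllers

Consider the equally spaced frequencies
$$\omega_j=\alpha+j-1,\qquad j=1,\dots,d, \tag{7}$$
where the offset $\alpha$ ranges over a fixed compact interval of $(0,\infty)$. They satisfy $e^{2\pi A}=e^{2\pi i\alpha}I$. Every two-mode system takes this form after rescaling time, with $\alpha=\omega_1/(\omega_2-\omega_1)$.

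**Theorem 2.** *Assume (7). Let $\ell/q$ be a reduced fraction with $|\alpha-\ell/q|\le q^{-2}$ and $q\ge C\tau^{-m}$. If $\varepsilon\le cq^{-2-1/m}$, then $\rho^*\ge cq^{1-1/m}$.*

*Proof.* Let $\rho$ be achievable, and take $H$ from Lemma 1. We will find a point where $N_\tau$ is sharply curved, while (2) limits the curvature of $H$. Since $\tau\le\tau_0$, we may assume that $q$ is large.

Choose $\gamma\in\mathbb R^d$ with
$$\sum_j\gamma_j=1,\qquad\sum_j\gamma_j\omega_j^k=0\quad\text{for }k=1,3,\dots,2d-3.$$
This system is invertible because, by Descartes' rule of signs, a nonzero polynomial with at most $d$ monomials has at most $d-1$ positive roots. Compactness gives $\|\gamma\|\le C$. For $\xi:=-i\gamma$, we have
$$p_{e^{i\theta}\xi}(t)=\sum_j\gamma_j\sin(\omega_jt+\theta)=O(t^m)\cos\theta+\big(1+O(t^2)\big)\sin\theta. \tag{8}$$

Pick $j_\pm\in\{1,\dots,q\}$ with $j_\pm\ell\equiv\pm2\pmod q$. Since $|j_\pm\alpha-j_\pm\ell/q|\le1/q$,
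$$\xi_\pm:=e^{2\pi j_\pm A}\xi=e^{\pm i\theta_\pm}\xi\qquad\text{for some }\theta_\pm\in[2\pi/q,\,6\pi/q].$$
The weights $\lambda_\pm:=\sin\theta_\mp/\sin(\theta_++\theta_-)$ satisfy
$$\xi=\lambda_+\xi_++\lambda_-\xi_-,\qquad\lambda_\pm\ge\tfrac17,\qquad1\le\lambda_++\lambda_-\le\frac1{\cos(6\pi/q)}.$$
Write $J(F):=\lambda_+F(\xi_+)+\lambda_-F(\xi_-)-F(\xi)$. The sublinearity of $H-N_\tau$ gives $J(N_\tau)\le J(H)$. By (2),
$$J(H)\le(\lambda_++\lambda_--1)H(\xi)+C\varepsilon q\le C\rho q^{-2}+C\varepsilon q. \tag{9}$$

On the other hand, $J(N_\tau)$ is the integral over $[0,\tau]$ of the nonnegative function
$$\lambda_+|p_{\xi_+}|+\lambda_-|p_{\xi_-}|-|\lambda_+p_{\xi_+}+\lambda_-p_{\xi_-}|.$$
By (8), we have $p_{\xi_+}\ge1/q$ and $p_{\xi_-}\le-1/q$ on $[0,cq^{-1/m}]$. This interval lies in $[0,\tau]$, and the integrand is at least $2/(7q)$ on it. Hence $J(N_\tau)\ge cq^{-1-1/m}$. Comparison with (9) yields
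$$\rho\ge cq^{1-1/m}-C\varepsilon q^3,$$
and the assumption on $\varepsilon$ makes the last term at most half of the first. ∎

**Corollary 1.** *Assume (7) with $\varepsilon=0$ and $\alpha=\ell/q$ in lowest terms, where $q\ge C\tau^{-m}$. Then*
$$\rho^*\asymp T_c^{(n-2)/(n-1)}.$$
*The exponent of Theorem 1 is thus optimal for every even $n\ge4$.*

*Proof.* We have $e^{At}=\pm I$ exactly when $t=2\pi k$ for an integer $k$ with $q\mid2k$. Since $q$ is large, $T_c$ equals $\pi q$ or $2\pi q$. Apply Theorems 1 and 2. ∎

### 5.3 Linear controllers

By a *linear time-invariant controller* we mean
$$u(t)=-\int_{[\tau,t]}w(t-s)\,\mu(ds),$$
where $\mu$ is a real measure on $[\tau,\infty)$ of total variation at most $1+\varepsilon$, as the bound on $u$ requires. The controller of [1] corresponds to a single atom at $T_c$.

**Proposition 3.** *Let $\alpha$ and $\ell/q$ be as in Theorem 2. If $\varepsilon\le cq^{-2}$, every linear time-invariant controller of precision $\rho$ has $\rho\ge q/32$.*

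*Proof.* The impulse response from $w$ to $x_j$ is
$$k_j(s)=e^{i\omega_js}\Big(1-\int_{[\tau,s]}e^{-i\omega_j\sigma}\mu(d\sigma)\Big).$$
Choosing $w$ according to the sign of its real or imaginary part gives $\int_0^\infty|k_j|\le2\rho$. Integrability forces $\int e^{-i\omega_js}\mu(ds)=1$. Averaging the real parts for $j=1,2$, we get $\int\beta\,d\mu=1$ with $\beta(s):=\cos(s/2)\cos((\alpha+\frac12)s)$. Therefore
$$\int(1-|\beta|)\,d|\mu|\le\varepsilon. \tag{10}$$

Let $s\in[\tau,q/8]$ and $\eta:=\sqrt{1-|\beta(s)|}$. The arguments of both cosines lie within $C\eta$ of $\pi\mathbb Z$. If $2\pi j$ is the multiple of $2\pi$ nearest to $s$, it follows that $|s-2\pi j|\le C\eta$ and $\operatorname{dist}(2j\alpha,\mathbb Z)\le C\eta$.

If $j=0$, then $\eta\ge c\tau\ge c/q$. Otherwise $1\le j\le q/8$, so $\operatorname{dist}(2j\alpha,\mathbb Z)\ge1/q-2j/q^2\ge3/(4q)$, and again $\eta\ge c/q$. Now (10) gives $|\mu|([\tau,q/8])\le C\varepsilon q^2\le1/2$. Thus $|k_1|\ge1/2$ on $[0,q/8]$, and $2\rho\ge q/16$. ∎

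For the systems of Corollary 1, the controller of [1] is therefore optimal up to a constant among linear time-invariant controllers. Nonlinear control improves on it by a factor of order $T_c^{1/(n-1)}$.

## 6 Optimal precision with an infinite correction time

### 6.1 Arbitrary frequencies

If two frequencies have an irrational ratio, then $T_c=\infty$ and the linear theory of [1] does not apply. Any positive margin nevertheless permits bounded tracking.

**Proposition 4.** *For every $\omega\in\Omega$ and $\varepsilon\in(0,1]$, we have $\rho^*\le C/\varepsilon$.*

*Proof.* Let $\Delta=\tau_0$, and let $D$ be the diameter of $\mathcal Z:=\mathcal Z_{2\Delta}$. For $R\ge D$, put $R':=\sqrt{R^2-D^2}$ and $\mathcal K:=(\mathbb B(R)\ominus\mathcal Z)\oplus\mathcal Z$.

Given a unit vector $v$, let $z_v$ maximize $v\cdot z$ over $\mathcal Z$. Then $\|R'v-z_v+z\|^2\le R'^2+D^2=R^2$ for every $z\in\mathcal Z$. Thus $R'v\in\mathcal K$, and $\mathbb B(R')\subseteq\mathcal K\subseteq\mathbb B(R)$. Since $R-R'\le D^2/R$, the support function of $\mathcal K$ satisfies (3) for $R=C/\varepsilon$. Lemma 2 applies. ∎

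### 6.2 Equally spaced frequencies

Under (7), the margin only has to absorb the difference between $\alpha$ and a nearby fraction.

**Theorem 3.** *Assume (7), and let $\ell/q$ be any fraction with $q\ge1$. If $\varepsilon\ge Cq^{-1/m}|\alpha-\ell/q|$, then $\rho^*\le Cq^{1-1/m}$.*

*Proof.* Let $\nu:=\lceil\tau_0/(2\pi)\rceil$ and $\Delta:=2\pi\nu$, so that $2\Delta\le L$. Take $\varphi$ from Proposition 2 with $r=q^{-1/m}$, and set
$$G(\xi):=\sum_{j=0}^{q-1}\varphi(e^{2\pi ij/q}\xi),\qquad H:=Cr^{1-m}\|\cdot\|+G.$$
As in Theorem 1, $H$ is even, $H-N_{2\Delta}$ is sublinear, and $H\le Cq^{1-1/m}\|\cdot\|$. We must verify (3).

Fix a unit vector $\xi$ and put $\psi(\theta):=G(e^{i\theta}\xi)$. This function has period $2\pi/q$ and takes values in $[0,Cqr]$. For $|\eta|\le\pi/2$, the sublinearity of $G$ gives
$$\psi(\theta+\eta)+\psi(\theta-\eta)\ge2\psi(\theta)\cos\eta\ge2\psi(\theta)-Cqr\eta^2.$$
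Hence $\psi(\theta)+Cqr\theta^2$ is convex, and $\psi'$ can decrease by at most $Cr$ within one period. Since $\psi'$ is periodic with mean zero, $|\psi'|\le Cr$ almost everywhere. Using $\psi(0)=\psi(2\pi\nu\ell/q)$, we obtain
$$H(e^{A\Delta}\xi)-H(\xi)=\psi(2\pi\nu\alpha)-\psi(2\pi\nu\ell/q)\le Cr\,|\alpha-\ell/q|.$$
As $N_\Delta(\xi)\ge c$, the assumption on $\varepsilon$ implies (3). Lemma 2 concludes the proof. ∎

An irrational number is *badly approximable* if its continued fraction has bounded partial quotients. All quadratic irrationals have this property.

**Theorem 4.** *Assume (7).*

*(a) If $\alpha$ is badly approximable, there are positive constants $c_\alpha$ and $C_\alpha$, depending only on $d$, $\alpha$ and $\tau_0$, such that*
$$c_\alpha\,\varepsilon^{-\frac{n-2}{2n-1}}\le\rho^*\le C_\alpha\,\varepsilon^{-\frac{n-2}{2n-1}}\qquad\text{for }0<\varepsilon\le c_\alpha\tau^{2n-1}.$$

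*(b) For almost every $\alpha$, and for every irrational algebraic $\alpha$, we have $\rho^*=\varepsilon^{-\frac{n-2}{2n-1}+o(1)}$ as $\varepsilon\to0$ with $\tau$ fixed.*

*Proof.* The convergents $\ell_k/q_k$ of $\alpha$ are reduced and satisfy $|\alpha-\ell_k/q_k|<1/(q_kq_{k+1})\le q_k^{-2}$ [12]. Put $Q:=\varepsilon^{-m/(2m+1)}$, so that $Q^{1-1/m}=\varepsilon^{-(n-2)/(2n-1)}$. Theorem 3 applies whenever $q_k\ge CQ$, and Theorem 2 applies whenever $C\tau^{-m}\le q_k\le cQ$. We use the smallest denominator of the first kind and the largest of the second.

In case (a), the ratios $q_{k+1}/q_k$ are bounded. Both denominators then exist and are comparable to $Q$, provided $Q$ exceeds a large enough multiple of $\tau^{-m}$. This is the stated condition on $\varepsilon$.

In case (b), for each $\delta>0$ only finitely many fractions satisfy $|\alpha-\ell/q|<q^{-2-\delta}$. This holds for almost every $\alpha$ by the Borel–Cantelli lemma, and for irrational algebraic $\alpha$ by Roth's theorem [13]. Thus $q_{k+1}=q_k^{1+o(1)}$, and both denominators equal $Q^{1+o(1)}$. ∎

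For example, two modes with frequencies $1$ and $\sqrt2$ have $\alpha=1+\sqrt2$, so $\rho^*\asymp\varepsilon^{-2/7}$ for small $\varepsilon$.

The constants in (a) do not depend on $\tau$. A shorter delay narrows the range of margins in which the estimate applies, but within that range it changes the optimal error by at most a constant factor. With instantaneous measurements, by contrast, $u=-w$ gives zero error.

### 6.3 Summary of the bounds

The table compares the guarantees for the frequencies (7). Its last linear bound follows from Proposition 3, applied to a convergent with $q\asymp\varepsilon^{-1/2}$.

| Setting | Theorems 2 and 3 of [1] | Linear time-invariant controllers | Optimal order |
|---|---|---|---|
| $\alpha=\ell/q$, $q$ large, $\varepsilon=0$ | $\sqrt d\,T_c$ | at least $cT_c$ | $T_c^{(n-2)/(n-1)}$ |
| $\alpha$ badly approximable, $\varepsilon\to0$ | not applicable | at least $c_\alpha\varepsilon^{-1/2}$ | $\varepsilon^{-(n-2)/(2n-1)}$ |

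## 7 Conclusion and future work

For undamped oscillators, the precision obtained in [1] has the best possible worst-case order when actuator directions are unrestricted. For a duplicated actuator, its exponent drops from $1$ to $(n-2)/(n-1)$ and no further. For equally spaced frequencies with almost any offset, the same construction gives the sharp exponent $(n-2)/(2n-1)$ in the authority margin. Both exponents come from the largest possible multiplicity, $n-1$, of a zero of the switching function $p_\xi$.

Several questions remain open. We have not determined the margin exponent for three or more generic frequencies, where Proposition 4 is our only upper bound. Our controllers solve a convex feasibility problem at each sampling time, and we have not studied how to represent the sets involved efficiently. Finally, the spacecraft of [1] has a double eigenvalue at zero and rotating thrusters, so it lies outside our assumptions.

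## References

[1] J.-B. Bouvier, H. Panag, R. Woollands and M. Ornik, "Delayed resilient trajectory tracking after partial loss of control authority over actuators," arXiv:2303.12877, 2023.

[2] O. Hájek, "Duality for differential games and optimal control," *Mathematical Systems Theory*, vol. 8, pp. 1–7, 1974.

[3] J.-B. Bouvier and M. Ornik, "Resilience of linear systems to partial loss of control authority," arXiv:2209.08034, 2022.

[4] Yu. S. Ledyaev and V. G. Pokotilo, "A differential game with information delay," *Differentsial'nye Uravneniya*, vol. 16, no. 8, pp. 1385–1391, 1980.

[5] Z. Liu, L. Yang and N. Ozay, "Scalable computation of controlled invariant sets for discrete-time linear systems with input delays," arXiv:2003.04953, 2020.

[6] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Transactions on Automatic Control*, vol. 40, pp. 694–696, 1995.

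[7] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[8] S. Arora, F. Schwenninger, I. Vukusic and M. Waurick, "A universal example for quantitative semi-uniform stability," arXiv:2410.02357, 2024.

[9] P. Hartman, "On functions representable as a difference of convex functions," *Pacific Journal of Mathematics*, vol. 9, pp. 707–713, 1959.

[10] A. Parusiński and A. Rainer, "Optimal Sobolev regularity of roots of polynomials," *Annales Scientifiques de l'École Normale Supérieure*, vol. 51, pp. 1343–1387, 2018.

[11] S. G. Krantz and H. R. Parks, *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser, 2002.

[12] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

[13] K. F. Roth, "Rational approximations to algebraic numbers," *Mathematika*, vol. 2, pp. 1–20, 1955.
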